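\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{A Crystallization Theorem for Sell-Only Portfolio Liquidation with Strongly Self-Exciting Order Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sell-only portfolio liquidation with transient impact and Hawkes order flow when the feedback is so strong that the cost is not convex. The resilience and excitation kernels are completely monotone, and at least one of them is exponential. For a steady flow of client orders we solve the problem exactly. Among periodic schedules of arbitrary period, the unique optimum up to translation consists of equal block trades at equal intervals, and the interval is the unique root of an explicit equation. For integrable resilience, a long horizon $T$, risk aversion of order $T^{-2}$ and small impact noise, all nearly optimal strategies approach this pattern locally at most times. The value is then asymptotically that of an Almgren--Chriss problem whose impact coefficient is strictly below the one for constant-rate trading. The proofs rest on a sharp linear programming bound, built from a signed mixture of Beurling--Selberg majorants.
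\end{abstract}

\section{Introduction}

Fix a horizon $T>0$ and a Brownian motion $W$ with its augmented filtration. This paper studies the mean-field control problem
\begin{equation}\label{cost}
V:=\inf_{Z\in\mathscr A}J(Z),\qquad
J(Z):=\bE\left[\int_{[0,T]}Y_{t-}\,dZ_t+\frac{\gamma_2}{2}\sum_{0\le t\le T}(\Delta Z_t)^2+\lambda\int_0^TX_t^2\,dt\right],
\end{equation}
with the state dynamics
\begin{equation}\label{model}
\left\{\begin{aligned}
X_t&=x-Z_t,\\
Y_t&=\int_{[0,t]}g(t-s)\,\big(\gamma_2\,dZ_s+\gamma_1\,dC_s+\sigma_s\,dW_s\big),&&Y_{0-}=0,\\
\dot C_t&=\int_{[0,t]}\varphi(t-s)\,\big(d\bE[Z_s]+dC_s\big),&&C_0=0,
\end{aligned}\right.
\end{equation}
over the set of sell-only strategies
\[
\mathscr A:=\{Z:\ Z\text{ is adapted, c\`adl\`ag and nondecreasing},\ Z_{0-}=0,\ Z_T=x\}.
\]
Here $X$ is the inventory of a trader who has to sell $x$ shares, $Y$ is the price impact, and $C$ is the expected volume of child orders that the trader sets off in a Hawkes market. The kernel $g$ describes resilience, the kernel $\varphi$ describes excitation, and the last term in $Y$ is due to noise traders.

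For $g(t)=e^{-\rho t}$ and $\varphi(t)=\alpha e^{-\beta t}$, the cost and the dynamics are those of Fu, Horst and Xia \cite{FHX}. These authors optimize over semimartingales. They assume that
\begin{equation}\label{a}
a:=\gamma_2\rho-\gamma_1\alpha+\lambda
\end{equation}
is positive and, if $\lambda>0$, that $\alpha$ is small. Their optimal strategy has no block trades in $(0,T)$.

We are interested in the case $a<0$. If $\gamma_1=\gamma_2$ and $\lambda=0$, this means that a sale triggers further sales faster than its own impact decays. For any positive branching ratio $\alpha/\beta$ this happens as soon as the market reacts quickly enough. Short round trips are then profitable, so the problem with two-sided trading has no solution. A broker who may only sell still faces a well-posed problem, but it is no longer convex. We show that the broker's optimal strategies \emph{crystallize}: continuous trading is replaced by regularly spaced block trades, whose spacing does not depend on the size of the order.

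\subsection{Portfolio liquidation models}

In the model of Almgren and Chriss \cite{AC} it is optimal to trade at a smooth rate. With the exponentially decaying impact of Obizhaeva and Wang \cite{OW}, block trades appear at the two ends of the trading period. Gatheral et al.~\cite{GSS} developed the theory for general positive definite decay kernels. Alfonsi and Schied \cite{AS} showed that interior trading remains smooth for a large class of completely monotone kernels.

Self-excitation was brought into liquidation models by Cay\'e and Muhle-Karbe \cite{CMK} and by Alfonsi and Blanc \cite{AB}. In \cite{AB} the Hawkes flow does not react to the trader. It does so in Chen et al.~\cite{CHT} and Fu et al.~\cite{FHX1,FHX}. The results of \cite{FHX1,FHX} are obtained under conditions that limit the strength of the feedback. Trading in bursts was observed numerically by Curato et al.~\cite{CGL}, where it is caused by concave price impact. In our model the impact is linear and the bursts come from the order flow. We are not aware of an earlier solution of a liquidation problem in the regime $a<0$.

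We assume that $g$ and $\varphi$ are completely monotone and that one of them is exponential; the other one may be a power law. With $\rho=-g'(0)$ and $\alpha=\varphi(0)$ in \eqref{a}, the results are as follows.
\begin{itemize}
\item Without noise, optimal strategies have no interior jumps if $a>0$, and consist of finitely many jumps if $a<0$ (Theorem \ref{thm:phase}). This part is elementary.
\item For a steady flow of client orders and $a<0$, equal blocks at one particular interval $\tau$ are strictly better than every other periodic schedule (Theorem \ref{thm:steady}). This is the main result. It is exact and needs no smallness condition.
\item For integrable $g$, long horizons, $\lambda=O(T^{-2})$ and small noise, selling the Almgren--Chriss schedule in blocks at intervals $\tau$ is asymptotically optimal in \eqref{cost}. Every asymptotically optimal strategy looks like this at most times. Without noise, and if the kernels have finite first moments, an optimal strategy has irregular trades only near $0$ and $T$ (Theorem \ref{thm:long}).
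\end{itemize}

\subsection{Contributions to non-convex variational problems}

The mean part of \eqref{cost} is the interaction energy of a nonnegative measure, for a potential that attracts at short range and repels at long range. In the exponential model it is a difference of two exponentials, that is, a potential of Morse type. First-order conditions do not identify the global minimizers of such an energy.

Likos et al.~\cite{Likos} predicted that bounded potentials whose Fourier transform changes sign produce lattices of clusters at high density. S\"ut\H{o} \cite{Suto} proved that the ground states are then not uniform, and identified them for the penetrable sphere model. Bandegi and Shirokoff \cite{BS} studied a convex relaxation and found lattices of Dirac masses numerically for Morse potentials. The closest rigorous result that we know is due to Edwin \cite{Edwin}, who proved cluster crystallization on the line for the potentials $(1+t^{m})^{-1}$ with even $m\ge4$. He used a version for measures of the linear programming bound of Cohn and Kumar \cite{CK}.

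We follow the same strategy and look for a positive definite minorant of the potential that touches it on the optimal lattice. Our building blocks are the extremal majorants of $e^{-z|t|}$ of Graham and Vaaler \cite{GV}; see also Carneiro and Vaaler \cite{CV}. In those papers the majorants are mixed with a positive measure, which preserves all inequalities. Our mixing measure changes sign, and inequalities are needed both for the mixture and for its Fourier transform. The new step is to express both through a single function of one variable, by way of a Cauchy kernel. This function changes sign once, and the first-order condition for $\tau$ then yields both inequalities.

Section \ref{sec:main} states the assumptions and results. The minorant is constructed in Section \ref{sec:min} and used for verification in Section \ref{sec:ver}. Section \ref{sec:long} treats long horizons, Section \ref{sec:num} gives examples, and Section \ref{sec:con} lists what remains open. Two computations are deferred to an appendix.

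\medskip
\textbf{Notation.} We write $\hat k(\omega)=\int k(t)e^{-i\omega t}dt$, and likewise for measures. Kernels on $[0,\infty)$ are extended evenly when they act on measures. For an even kernel $k$ we put $Q_k(\mu):=\frac12\iint k(t-s)\,\mu(ds)\mu(dt)$. The total mass of a nonnegative measure is $|\mu|$, and $\mu(u+\cdot)$ is $\mu$ seen from time $u$. The divided difference of a function $\ell$ is $\ell[p,q]=(\ell(p)-\ell(q))/(p-q)$, with $\ell[p,p]=\ell'(p)$. In estimates, $C$ is a constant that may change from line to line.

\section{Model and main results}\label{sec:main}

\subsection{The model}

The following \textbf{standing assumption} is in force unless stated otherwise.
\begin{enumerate}
\item The constants satisfy $\gamma_1,\gamma_2,x>0$ and $\lambda\ge0$. The process $\sigma$ is progressively measurable, and $|\sigma|\le\bar\sigma$ for a constant $\bar\sigma$.
\item We have $g(t)=\int e^{-pt}m_g(dp)$ for a probability measure $m_g$ on $(0,\infty)$ with finite mean $\rho$. The kernel $\varphi$ is completely monotone, $\alpha:=\varphi(0+)\in(0,\infty)$, and $\int_0^\infty\varphi<1$.
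\item At least one of the kernels is exponential: $g(t)=e^{-\rho t}$ or $\varphi(t)=\alpha e^{-\beta t}$.
\end{enumerate}

The resolvent $r:=\sum_{n\ge1}\varphi^{*n}$ of a completely monotone kernel of mass less than one is integrable and completely monotone \cite[Chapter 5, Theorem 3.1]{GLS}. Hence $r(t)=\int e^{-qt}m_r(dq)$ for a measure $m_r$ of mass $\alpha$ on $(0,\infty)$. If $\varphi$ is exponential, then $m_r=\alpha\delta_\kappa$ with $\kappa:=\beta-\alpha$.

Solving \eqref{model} gives $\dot C_t=\int_{[0,t]}r(t-s)\,d\bE[Z_s]$. The impact of a deterministic unit sale, including its child orders, is therefore
\begin{equation}\label{G}
G(t):=\gamma_2\,g(t)+\gamma_1\int_0^tg(t-s)r(s)\,ds,\qquad t\ge0 .
\end{equation}
The function $G$ is positive and vanishes at infinity. Its derivative on $[0,\infty)$ is continuous, bounded and integrable, with $G(0)=\gamma_2$ and $G'(0)=\gamma_1\alpha-\gamma_2\rho$. A deterministic strategy with $dZ=\mu$ has the cost
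\begin{equation}\label{I}
I(\mu):=Q_G(\mu)+\lambda\int_0^T\mu((t,T])^2\,dt=\frac12\iint\big(G(t-s)+2\lambda\min(t,s)\big)\,\mu(ds)\mu(dt).
\end{equation}
We use this formula for signed measures as well. Since $I(\delta_0-\delta_t)=at+o(t)$, the cost is unbounded from below if $a<0$ and purchases are allowed.

\begin{theorem}\label{thm:phase}
Let $\sigma=0$. Then optimal strategies exist, and all of them are deterministic.
\begin{itemize}
\item[i)] If $a>0$, no optimal strategy jumps in $(0,T)$.
\item[ii)] If $a<0$, every optimal strategy consists of finitely many block trades. Any two of them are at least $\delta:=\inf\{t>0:G(t)-\lambda t\le\gamma_2\}>0$ apart.
\end{itemize}
\end{theorem}

\subsection{A steady flow of orders}

To find the pattern that the blocks form, we first remove the boundary. Suppose that shares have to be sold at an average rate $v>0$. A \emph{periodic schedule} is a pair $(\mu,X)$ that is $P$-periodic for some $P>0$, where $\mu$ is a nonnegative Radon measure on $\bR$ and $X$ is a c\`adl\`ag function with $dX=v\,dt-d\mu$. Thus $X$ is the backlog relative to selling at a constant rate, and it may have either sign. The long-run excess cost over constant-rate selling is
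\begin{equation}\label{C}
\mathcal C(\mu,X):=\lim_{T\to\infty}\frac1T\left(Q_G(\mu|_{(0,T]})-Q_G(v\,dt|_{(0,T]})+\lambda\int_0^TX_t^2\,dt\right).
\end{equation}
For $\omega\neq0$ let $\hat G(\omega)=2\int_0^\infty G(t)\cos(\omega t)\,dt$, as an improper integral if $g$ is not integrable. By Proposition \ref{prop:fourier} below the limit \eqref{C} exists. Selling $vs$ shares every $s$ time units, with a centered backlog, has excess cost $v^2E(s)$, where
\begin{equation}\label{E}
E(s):=\sum_{k\ge1}\hat G\Big(\frac{2\pi k}{s}\Big)+\frac{\lambda s^2}{12}.
\end{equation}
If $g$ is integrable, Poisson summation gives
\begin{equation}\label{trap}
E(s)=s\Big(\frac{G(0)}2+\sum_{n\ge1}G(ns)\Big)-\int_0^\infty G(t)\,dt+\frac{\lambda s^2}{12}.
\end{equation}

\begin{theorem}\label{thm:steady}
\begin{itemize}
\item[i)] Let $a<0$. Then $E$ has exactly one critical point $\tau\in(0,\infty)$, and $E(\tau)<0$. Every periodic schedule satisfies
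\[
\mathcal C(\mu,X)\ge v^2E(\tau).
\]
Equality holds if and only if $X$ has mean zero and $\mu=v\tau\sum_{n\in\bZ}\delta_{u+n\tau}$ for some $u\in\bR$.
\item[ii)] Let $a\ge0$ and let $g$ be exponential. Then $\mathcal C(\mu,X)\ge0$, with equality only for $\mu=v\,dt$ and $X=0$.
\end{itemize}
\end{theorem}

For exponential resilience this solves the steady problem for all parameter values. The transition takes place exactly where the condition $a>0$ of \cite{FHX} ends.

\subsection{Long horizons}

We return to the stochastic problem \eqref{cost}. Let $g$ be integrable and $\gamma_1\alpha>\gamma_2\rho$. In this subsection $\tau$ is the period from Theorem \ref{thm:steady} \emph{for $\lambda=0$}, and
\begin{equation}\label{eta}
\eta:=\tau\Big(\frac{G(0)}2+\sum_{n\ge1}G(n\tau)\Big)<\int_0^\infty G(t)\,dt .
\end{equation}
The Almgren--Chriss problem of minimizing $\int_0^T(\eta\dot X_t^2+\lambda X_t^2)\,dt$ subject to $X_0=x$ and $X_T=0$ has the optimal rate and the value
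\[
v(t)=\frac{xk\cosh(k(T-t))}{\sinh(kT)},\qquad V^{\rm AC}=\eta x^2k\coth(kT),\qquad k:=\sqrt{\lambda/\eta}.
\]
For $\lambda=0$ these are $x/T$ and $\eta x^2/T$. Put $\varrho:=v(t)1_{[0,T]}(t)\,dt$, and let $Z^\tau$ be the strategy that sells $\varrho([n\tau,(n+1)\tau))$ shares at time $n\tau$. The memory of the market enters through
\[
\Theta_T:=1+\int_0^\infty\min(t,T)\,\big(g(t)+r(t)\big)\,dt .
\]
We always have $\Theta_T=o(T)$, and $\Theta_T$ is bounded if $g$ and $\varphi$ have finite first moments. Finally, let $\mathfrak C:=\{\tau\sum_n\delta_{u+n\tau}:u\in\bR\}$, and let $\mathrm d$ be a bounded metric for the vague convergence of nonnegative Radon measures on $\bR$.

\begin{theorem}\label{thm:long}
Let $g$ be integrable and $\gamma_1\alpha>\gamma_2\rho$. Fix $K\ge0$, and let $T\ge1$ and $\lambda T^2\le K$. The constant $C$ below depends only on $g,\varphi,\gamma_1,\gamma_2$ and $K$.
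\begin{itemize}
\item[i)] We have
\[
|V-V^{\rm AC}|+\big(J(Z^\tau)-V\big)\le C\Big(\frac{x^2}{T^2}\,\Theta_T+\bar\sigma^2T\Big).
\]
\item[ii)] Consider a sequence of such problems with $T\to\infty$ and $\bar\sigma T/x\to0$, and strategies $Z\in\mathscr A$ with $J(Z)/V\to1$. Then
\[
\frac1T\int_0^T\bE\Big[\mathrm d\Big(\frac{dZ(u+\cdot)}{v(u)},\,\mathfrak C\Big)\Big]\,du\longrightarrow0 .
\]
\item[iii)] Let $\sigma=0$ and $\int_0^\infty t\,(g(t)+\varphi(t))\,dt<\infty$. For every $\varepsilon>0$ there is an $R$, independent of $T$, $x$ and $\lambda$, such that every optimal strategy has the following properties. It trades in each subinterval of $[R,T-R]$ of length $\tau+\varepsilon$. A trade at a time $t\in[R,T-R]$ is a block whose size is within $\varepsilon x/T$ of $\tau v(t)$, and the waiting time until the next trade is within $\varepsilon$ of $\tau$.
\end{itemize}
\end{theorem}

Since $V^{\rm AC}\ge\eta x^2/T$, the error in i) is of lower order in the regime of ii).

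\begin{remark}\label{rem:two}
Item 3 of the standing assumption cannot simply be dropped from Theorem \ref{thm:steady}. Let $\lambda=0$ and $v=1$, start from exponential kernels with $a<0$, and put $g_N=\frac12(g+e^{-Nt})$ and $\varphi_N=\varphi+N^2e^{-N^3t}$. For large $N$ these kernels satisfy item 2 and $a<0$. Moreover, $G_N\ge G/2$, $G_N(0)=\gamma_2$, and $G_N\to G/2$ in $L^1$. By \eqref{trap}, equal blocks at intervals $s$ have a total cost per unit time of at least $\frac12(\int_0^\infty G+E(s))+\gamma_2s/4$. The infimum of this over $s$ exceeds $\eta/2$. A periodic schedule with a bounded density close to $\tau\sum_n\delta_{n\tau}$, on the other hand, has a limiting cost arbitrarily close to $\eta/2$. So for large $N$ no equally spaced schedule is optimal.
\end{remark}

\section{Construction of the minorant}\label{sec:min}

This section proves the following result. For $\lambda=0$ and integrable $g$ it says that $G-f$ is a positive definite minorant of $G$ that touches $G$ exactly on $\tau\bZ$.

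\begin{theorem}\label{thm:min}
Let $a<0$. Then $E$ is continuously differentiable and has a critical point in $(0,\infty)$. For every critical point $\tau$ there is an even continuous function $f$ with the following properties.
\begin{itemize}
\item[i)] $f=0$ on $\tau\bZ$, $f>0$ elsewhere, and $f(t)\le C(1+|t|)^{-4}$.
\item[ii)] The function $H(\omega):=\hat G(\omega)+2\lambda\omega^{-2}-\hat f(\omega)$ is strictly positive for $0<|\omega|<2\pi/\tau$ and vanishes for $|\omega|\ge2\pi/\tau$. As $\tau|\omega|\uparrow2\pi$, it is $O((2\pi-\tau|\omega|)^3)$.
\end{itemize}
\end{theorem}

\subsection{A signed mixture of exponentials}

For $\ell\in C^1([0,\infty))$ with $\ell(0)=0$ and bounded derivative, define
\begin{equation}\label{L}
\cL[\ell]:=\lambda\ell'(0)+\gamma_2\int\ell(p)\,m_g(dp)-\gamma_1\iint\ell[p,q]\,m_g(dp)\,m_r(dq).
\end{equation}
Inside $\cL[\,\cdot\,]$ the variable is always called $p$. Writing $\ell(p)$ and $\ell[p,q]$ as integrals of $\ell'$, we see that
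\begin{equation}\label{n}
\cL[\ell]=\int_{[0,\infty)}\ell'\,d\mathfrak n
\end{equation}
for a finite signed measure $\mathfrak n$ of total mass $\cL[p]=a$. To interchange $\cL$ with sums, integrals and derivatives in a parameter, it therefore suffices to have bounds on $\partial_p\ell$ that are uniform in $p$.

By \eqref{G}, the Laplace transform of $G$ is
\begin{equation}\label{lap}
\tilde G(z)=\gamma_2\int\frac{m_g(dp)}{z+p}+\gamma_1\iint\frac{m_g(dp)\,m_r(dq)}{(z+p)(z+q)} .
\end{equation}
Letting $z\to i\omega$ and taking real parts gives
\begin{equation}\label{Ghat}
\hat G(\omega)+\frac{2\lambda}{\omega^2}=\cL\Big[\frac{2p}{p^2+\omega^2}\Big],\qquad\omega\ne0 .
\end{equation}
The $p$-derivative of the argument is bounded by $2\omega^{-2}$. In particular, $\hat G(\omega)=O(\omega^{-2})$.

Item 3 of the standing assumption provides two sign rules, which follow by inspection of \eqref{L}. In both, $\psi$ is continuous and strictly positive on $(0,\infty)$, so that $\ell'(0)\ge0$.
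\begin{itemize}
\item[(S1)] If $g$ is exponential and $\ell(p)=(\rho-p)\psi(p)$, then $\cL[\ell]=\lambda\ell'(0)+\gamma_1\int\psi\,dm_r>0$.
\item[(S2)] If $\varphi$ is exponential, $\kappa':=\kappa+\gamma_1\alpha/\gamma_2$ and $\ell(p)=(p-\kappa)(p-\kappa')\psi(p)$, then
$\cL[\ell]=\lambda\ell'(0)+\gamma_2\int(p-\kappa')^2\psi(p)\,m_g(dp)\ge0$.
\end{itemize}

Let $b(z):=\frac z2\coth\frac z2$. This function is smooth and even, $b'$ and $b''$ are bounded, and $b''(0)=\frac16$. As $z\to\infty$ we have $b'(z)\to\frac12$ and $zb''(z)\to0$.

\begin{lemma}\label{lem:crit}
We have $E'(s)=\cL[b'(sp)]$, and this is continuous in $s$. If $a<0$, then $E'$ has a zero in $(0,\infty)$.
\end{lemma}

\begin{proof}
Summing \eqref{Ghat} over $\omega=2\pi k/s$ and using the partial fraction expansion of $\coth$, we get $E(s)=\cL[(b(sp)-1)/p]$. Hence $E'(s)=\cL[b'(sp)]=s\int b''(sp)\,\mathfrak n(dp)$. It follows that $E'(s)/s\to a/6<0$ as $s\to0$.

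Now let $s\to\infty$ in \eqref{L} with $\ell(p)=b'(sp)$. One argument of the divided difference is a fixed number $c\in\{\rho,\kappa\}$. For $p\ge c/2$ we have $|\ell[p,c]|\le s\sup_{z\ge sc/2}|b''(z)|\to0$. For $0<p<c/2$ we have $|\ell[p,c]|\le\frac2c|b'(sc)-b'(sp)|$, which tends to zero boundedly. Thus $E'(s)-\lambda s/6\to\gamma_2/2>0$.
\end{proof}

\subsection{Extremal majorants and the Cauchy kernel}

Define $S:[-1,\infty)\to\bR$ by $S(\cosh z)=\sinh z/z$ for $z\ge0$ and $S(\cos\theta)=\sin\theta/\theta$ for $0\le\theta\le\pi$. Let $\nu$ be the image of the measure $\sinh^2w\,(w^2+\pi^2)^{-1}dw$ on $(0,\infty)$ under $w\mapsto\cosh w$. For $z>0$, the Graham--Vaaler majorant of $e^{-z|t|}$ is
\[
M_z(t):=\Big(\frac{\sin\pi t}{\pi}\Big)^2\sum_{k\in\bZ}e^{-z|k|}\Big(\frac1{(t-k)^2}-\frac{z\sgn k}{t-k}\Big).
\]
It is integrable; see \cite{GV,CV}. The next two lemmas show that the defect of $M_z$ and the Fourier transform of $M_z$ are governed by the same kernel. They are proved in the appendix.

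\begin{lemma}\label{lem:S}
For $c\ge1$ and $c'\ge-1$,
\[
S[c,c']=\int_1^\infty\frac{\nu(dy)}{(c+y)(c'+y)} .
\]
\end{lemma}

\begin{lemma}\label{lem:M}
For $z>0$ and $t\neq0$,
\begin{equation}\label{D}
D_z(t):=M_z(t)-e^{-z|t|}=\Big(\frac{\sin\pi t}{\pi}\Big)^2\int_0^\infty\big(b(z+u)-b(z-u)\big)e^{-u|t|}\,du,
\end{equation}
and
\begin{equation}\label{bS}
b(z+u)-b(z-u)=zu\,S[\cosh z,\cosh u].
\end{equation}
For $\theta\ne0$,
\begin{equation}\label{Mhat}
\hat M_z(\theta)=\Big(1-\frac{|\theta|}{2\pi}\Big)^{+}z\,S[\cosh z,\cos\theta]+1_{\{|\theta|<\pi\}}\,\frac{\sin\theta}{\theta}\,\frac{z}{\cosh z-\cos\theta}.
\end{equation}
\end{lemma}

From now on let $a<0$ and $E'(\tau)=0$. Write $c_p:=\cosh(\tau p)$, and define
\[
\Psi(y):=\cL\Big[\frac{p}{c_p+y}\Big]\quad(y>-1),\qquad
\Lambda(c):=\int_1^\infty\frac{\Psi(y)}{c+y}\,\nu(dy)\quad(c\ge-1).
\]
We check that $\Lambda$ is well defined. With $z=\tau p$,
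\[
\partial_p\frac{p}{c_p+y}=\frac1{\cosh z+y}-\frac{z\sinh z}{(\cosh z+y)^2}.
\]
By Lemma \ref{lem:S}, the first term integrates against $\nu(dy)/(y-1)$ to $A(z):=\tanh(z/2)/z\le\frac12$. The second one integrates to $-zA'(z)=A(z)-(zA(z))'\le\frac12$. So Fubini's theorem applies in \eqref{n}, the integral defining $\Lambda$ converges absolutely, and
\begin{equation}\label{Lambda}
\Lambda(c)=\cL\big[p\,S[c_p,c]\big].
\end{equation}
Dividing \eqref{bS} by $u$ and letting $u\to0$ gives $2b'(z)=zS[\cosh z,1]$. Hence
\begin{equation}\label{foc}
\Lambda(1)=2E'(\tau)/\tau=0 .
\end{equation}

The next lemma is the key step. Its first assertion is an instance of the variation diminishing property of the Cauchy kernel \cite{Karlin}, which we verify directly.

\begin{lemma}\label{lem:sign}
There is a $y_0>1$ such that $\Psi>0$ on $(-1,y_0)$ and $\Psi<0$ on $(y_0,\infty)$. Moreover, $\Lambda(c)=(1-c)\Lambda_0(c)$ for a bounded, strictly positive function $\Lambda_0$ on $[-1,\infty)$.
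\end{lemma}

\begin{proof}
We first find a function $\Pi>0$ on $(-1,\infty)$ such that $\Pi\Psi$ is strictly decreasing.

\textbf{Case 1: $g$ is exponential.} Let $\Pi(y)=c_\rho+y$. By (S1),
\[
(\Pi\Psi)'(y)=-\cL\Big[\frac{p\,(c_\rho-c_p)}{(c_p+y)^2}\Big]<0 .
\]

\textbf{Case 2: $\varphi$ is exponential.} Let $\Pi(y)=(c_\kappa+y)(c_{\kappa'}+y)$. By (S2),
\[
(\Pi\Psi)''(y)=\cL\Big[\frac{2p\,(c_p-c_\kappa)(c_p-c_{\kappa'})}{(c_p+y)^3}\Big]\ge0 .
\]
The functions $\ell(p)=py/(c_p+y)$ with $y>0$ satisfy $0\le\ell(p)\le p$, and they converge to $p$ locally in $C^1$ as $y\to\infty$. So $\ell[p,\kappa]\to1$ boundedly, and \eqref{L} gives $y\Psi(y)\to a<0$. Thus $\Pi\Psi$ is convex and tends to $-\infty$. It is therefore strictly decreasing.

In both cases \eqref{foc} forces $\Pi\Psi$ to have its zero at some $y_0\in(1,\infty)$. Subtracting $\frac{1+y_0}{c+y_0}\Lambda(1)=0$ from $\Lambda(c)$, we obtain
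\[
\Lambda(c)=\frac{1-c}{c+y_0}\int_1^\infty\frac{(y_0-y)\Psi(y)}{(1+y)(c+y)}\,\nu(dy).
\]
The integrand is positive for $y\ne y_0$ and decreasing in $c$, and the integral is finite for $c=-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:min}]
The assertions on $E$ are in Lemma \ref{lem:crit}. With $D_0:=0$ and $D_z(0):=0$, put
\[
f(t):=-\cL\big[D_{\tau p}(t/\tau)\big].
\]
We have $|b'(z+u)-b'(z-u)|\le C\min(u,1)$. By \eqref{D}, this gives
\[
|\partial_zD_z(t)|\le C\sin^2(\pi t)\min(|t|^{-1},t^{-2})
\]
uniformly in $z$. Hence $f$ is continuous and integrable and vanishes on $\tau\bZ$. The same bounds let us interchange $\cL$ with the integral in \eqref{D} and with the Fourier transform.

By \eqref{D}, \eqref{bS} and \eqref{Lambda},
\[
f(t)=-\tau\Big(\frac{\sin(\pi t/\tau)}{\pi}\Big)^2\int_0^\infty u\,\Lambda(\cosh u)\,e^{-u|t|/\tau}\,du,\qquad t\ne0 .
\]
By Lemma \ref{lem:sign}, the bounded function $u\Lambda(\cosh u)$ is negative for $u>0$ and is $O(u^3)$ at zero. This proves i).

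The Fourier transform of $D_{\tau p}(\cdot/\tau)$ is $\tau\hat M_{\tau p}(\tau\omega)-2p/(p^2+\omega^2)$. With $\theta=\tau\omega\neq0$, it follows from \eqref{Ghat}, \eqref{Mhat} and \eqref{Lambda} that
\[
H(\omega)=\cL\big[\tau\hat M_{\tau p}(\theta)\big]
=\tau^2\Big(1-\frac{|\theta|}{2\pi}\Big)^+(1-\cos\theta)\,\Lambda_0(\cos\theta)+\tau^2\,1_{\{|\theta|<\pi\}}\,\frac{\sin\theta}\theta\,\Psi(-\cos\theta).
\]
Now ii) follows from Lemma \ref{lem:sign}.
\end{proof}

\section{The verification argument}\label{sec:ver}

\subsection{Reduction to the mean strategy}

For $Z\in\mathscr A$ we write $\mu:=d\bE[Z]$ for the mean strategy and $\zeta:=dZ-\mu$ for the fluctuation. Since $p^2+\omega^2\le\max(1,p^2)(1+\omega^2)$,
\begin{equation}\label{coer}
Q_g(\zeta)=\frac1{4\pi}\iint\frac{2p\,|\hat\zeta(\omega)|^2}{p^2+\omega^2}\,m_g(dp)\,d\omega\ \ge\ \frac1C\int\frac{|\hat\zeta(\omega)|^2}{1+\omega^2}\,d\omega .
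\end{equation}

\begin{proposition}\label{prop:red}
Suppose that $\sigma=0$ and $\bar\sigma=0$, or that $g$ is integrable and $T\ge1$. Then every $Z\in\mathscr A$ satisfies
\[
J(Z)\ge I(\mu)+\frac{\gamma_2}2\,\bE[Q_g(\zeta)]-C\bar\sigma^2T ,
\]
where $C$ depends only on $g$ and $\gamma_2$. If $Z$ is deterministic, then $J(Z)=I(\mu)$.
\end{proposition}

\begin{proof}
Let $N_t=\int_0^tg(t-s)\sigma_s\,dW_s$. The trader's own impact and the jump term contribute $\gamma_2Q_g(dZ)$ to the cost. The impact of the child orders is deterministic and contributes $Q_{G-\gamma_2g}(\mu)$ in expectation. Since $\zeta$ and $N$ are centered,
\[
J(Z)=I(\mu)+\bE\Big[\gamma_2Q_g(\zeta)+\lambda\int_0^T(X_t-\bE X_t)^2\,dt+\int N\,d\zeta\Big].
\]
It remains to bound the last term when $g$ is integrable. We have $dN_t=\sigma_t\,dW_t+n_t\,dt$ with $n_t=\int_0^tg'(t-s)\sigma_s\,dW_s$, and $\bE[N_t^2+n_t^2]\le C\bar\sigma^2$. The process $\Phi_t=\int_{[0,t]}e^{-(t-s)}\zeta(ds)$ is bounded and adapted, and $\zeta=d\Phi+\Phi\,dt$. Integration by parts gives
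\[
\bE\int N\,d\zeta=\bE\Big[N_T\Phi_T+\int_0^T(N_t-n_t)\Phi_t\,dt\Big].
\]
By Plancherel's theorem and \eqref{coer}, $\int_0^T\Phi_t^2\,dt+\frac12\Phi_T^2=\int_0^\infty\Phi_t^2\,dt\le CQ_g(\zeta)$. Young's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
By \eqref{I}, the functional $I$ is weakly continuous on the compact set of nonnegative measures of mass $x$ on $[0,T]$. So it has a minimizer. By Proposition \ref{prop:red} and \eqref{coer}, the optimal strategies are exactly the deterministic ones that minimize $I$. Let $\mu$ be a minimizer. The first-order condition reads
\begin{equation}\label{EL}
U(t):=\int\big(G(t-s)+2\lambda\min(t,s)\big)\,\mu(ds)\ge\frac{2V}x\quad\text{on }[0,T],\text{ with equality on }\supp\mu .
\end{equation}

i) By dominated convergence, $U$ has one-sided derivatives on $(0,T)$, and $U'(t+)-U'(t-)=-2a\,\mu(\{t\})$. At an interior minimum this difference cannot be negative.

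ii) Let $s\ne t$ be points of $\supp\mu$, and let $\mu_s,\mu_t$ be the normalized restrictions of $\mu$ to small disjoint neighborhoods of them. The measures $\mu\pm\varepsilon(\mu_s-\mu_t)$ are admissible for small $\varepsilon$, so $I(\mu_s-\mu_t)\ge0$. This second-order argument is standard; see for example \cite{CFP}. Shrinking the neighborhoods gives $\gamma_2-G(t-s)+\lambda|t-s|\ge0$, and hence $|t-s|\ge\delta$. Finally, $\delta>0$ because $G'(0)-\lambda=-a>0$.
\end{proof}

\subsection{Periodic schedules}

For a $P$-periodic measure $\mu$ we put $\omega_k:=2\pi k/P$ and $\mu_k:=P^{-1}\int_{[0,P)}e^{-i\omega_kt}\mu(dt)$. The mean of $X$ over a period is denoted by $\bar X$.

\begin{proposition}\label{prop:fourier}
For every periodic schedule the limit \eqref{C} exists, and
\[
\mathcal C(\mu,X)=\frac12\sum_{k\ne0}\Big(\hat G(\omega_k)+\frac{2\lambda}{\omega_k^2}\Big)|\mu_k|^2+\lambda\bar X^2 .
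\]
\end{proposition}

\begin{proof}
The $k$-th Fourier coefficient of $X$ is $-\mu_k/(i\omega_k)$ for $k\neq0$. This accounts for the terms with $\lambda$.

Let $y_t=\int_{(0,t]}G(t-s)\mu(ds)$, so that $Q_G(\mu|_{(0,T]})=\frac12\int_{(0,T]}(y_{t-}+y_t)\,\mu(dt)$. Integration by parts gives, as $t\to\infty$,
\[
y_t=v\int_0^tG(s)\,ds-\gamma_2X_t-j_t+o(1),\qquad j_t:=\int_0^\infty G'(s)X_{t-s}\,ds .
\]
We integrate this against $\mu=v\,dt-dX$. The first term contributes $Q_G(v\,dt|_{(0,T]})$, up to an error $O(\int_0^TG)=o(T)$. The periodic function $\gamma_2X+j$ has mean zero, because $\int_0^\infty G'=-\gamma_2$. The integral $\int(X_{t-}+X_t)\,dX_t$ vanishes over a period. What remains in the limit is $P^{-1}\int_{(0,P]}j\,dX$.

The Fourier coefficients of $j$ are those of $X$ multiplied by $i\omega_k\tilde G(i\omega_k)-\gamma_2$, which is $O(1/|k|)$ by \eqref{lap}. They are therefore absolutely summable. Termwise integration yields $\sum_{k\ne0}\operatorname{Re}\tilde G(i\omega_k)|\mu_k|^2=\frac12\sum_{k\neq0}\hat G(\omega_k)|\mu_k|^2$.
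\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:steady}]
i) Let $\tau$ be any critical point of $E$, and take $f$ and $H$ from Theorem \ref{thm:min}. The $P$-periodization of $f$ is continuous. Its Fourier coefficients $\hat f(\omega_k)/P$ are $O(k^{-2})$, since $H$ vanishes at high frequencies. Hence Proposition \ref{prop:fourier} can be rewritten as
\begin{equation}\label{squares}
\mathcal C(\mu,X)=-\frac{v^2}2\hat f(0)+\frac1{2P}\int_{[0,P)}\int_\bR f(t-s)\,\mu(ds)\mu(dt)+\frac12\sum_{k\ne0}H(\omega_k)|\mu_k|^2+\lambda\bar X^2 .
\end{equation}
The last three terms are nonnegative. They vanish for equal blocks at intervals $\tau$ with $\bar X=0$. This proves $E(\tau)=-\hat f(0)/2<0$ and the lower bound.

Suppose that equality holds. Then $f(t-s)=0$ for all $s,t\in\supp\mu$. So $\mu$ is carried by a coset $u+\tau\bZ$, and $P=m\tau$ for an integer $m$. Since $H(\omega_k)>0$ for $0<k<m$, the coefficients $\mu_1,\dots,\mu_{m-1}$ vanish. By discrete Fourier inversion all masses are equal. Also $\lambda\bar X^2=0$. (For $\lambda=0$ the additive constant in $X$ does not enter the cost. In that case the equality statements of the theorem are to be read with $X$ normalized to mean zero.) In particular, $E(s)>E(\tau)$ for all $s\ne\tau$. As this holds for every critical point, there is only one.

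ii) By \eqref{Ghat} and (S1),
\[
\frac{\rho^2+\omega^2}{2}\Big(\hat G(\omega)+\frac{2\lambda}{\omega^2}\Big)=\cL[p]+\cL\Big[\frac{p(\rho^2-p^2)}{p^2+\omega^2}\Big]>a\ge0 ,
\]
and the claim follows from Proposition \ref{prop:fourier}.
\end{proof}

\section{Long horizons}\label{sec:long}

We now prove Theorem \ref{thm:long}. In this section $\tau$, $E$, $f$ and $H$ are the objects for $\lambda=0$. Multiplying $x$, $Z$ and $\sigma$ by a constant multiplies the cost by its square, so we may take $x=T$. Then $1/C\le v\le C$ and $|v'|\le C/T$.

Let $h:=G-f$. By Theorem \ref{thm:min}, \eqref{trap} and $E(\tau)=-\hat f(0)/2$, the continuous function $\hat h$ equals $2\eta$ at zero, is positive on $(-2\pi/\tau,2\pi/\tau)$, and vanishes elsewhere. The kernels $G$, $f$ and $|h|$ are bounded by the decreasing integrable function
\[
\Gamma(t):=C\big(g(t/2)+r(t/2)+(1+t)^{-4}\big),\qquad t\ge0,
\]
and $\int_0^\infty\min(t,T)\Gamma(t)\,dt\le C\Theta_T$.

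Fix a Schwartz function $\chi>0$ with $\int\chi=1$ such that $\hat\chi(\omega)$ is positive for $|\omega|<3\pi/(2\tau)$ and zero otherwise. One may take for $\hat\chi$ a Gaussian times the convolution square of an even bump function. Then $|\hat\chi|^2\le C\hat h$. For every finite signed measure $\xi$ this gives
\begin{equation}\label{chi}
\|\chi*\xi\|^2_{L^2(\bR)}\le CQ_h(\xi).
\end{equation}

\begin{lemma}\label{lem:rigid}
Let $\mu$ be a nonnegative measure of polynomial growth on $\bR$. If $Q_f(\mu)=0$ and $\chi*\mu$ equals a constant $v_*>0$, then $\mu\in v_*\mathfrak C$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:min} i), after a translation $\mu$ is carried by $\tau\bZ$. Let $\xi=\mu-v_*\tau\sum_n\delta_{n\tau}$. Poisson summation gives $\chi*\xi=0$. So the $2\pi/\tau$-periodic distribution $\hat\xi$ vanishes on an open interval of length $3\pi/\tau$, and hence everywhere.
\end{proof}

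\subsection{The value}

\begin{proof}[Proof of Theorem \ref{thm:long} i)]
Let $\mu$ be a nonnegative measure of mass $x$ on $[0,T]$. Put $\xi:=\mu-\varrho$ and $\epsilon(t):=h*\varrho(t)-2\eta v(t)$. Since $\eta v'(t)=-\lambda\varrho((t,T])$ and $\xi$ has mass zero,
\[
2\lambda\int_0^T\varrho((t,T])\,\xi((t,T])\,dt=-2\eta\int v\,d\xi .
\]
Writing $Q_G=Q_f+Q_h$ and expanding the convex terms around $\varrho$, we obtain
\begin{equation}\label{expand}
I(\mu)=V^{\rm AC}+Q_f(\mu)+Q_h(\xi)+\lambda\int_0^T\xi((t,T])^2\,dt+\int\epsilon\,d\big(\mu-\tfrac12\varrho\big).
\end{equation}

We estimate the last term. Since $\int h=2\eta$,
\[
|\epsilon(t)|\le C\Big(\frac{\Theta_T}T+\int_t^\infty\Gamma+\int_{T-t}^\infty\Gamma\Big),\qquad t\in[0,T].
\]
The suprema $\epsilon_j$ of $|\epsilon|$ over the intervals $[j,j+1]\cap[0,T]$ therefore satisfy $\sum_j(\epsilon_j+\epsilon_j^2)\le C\Theta_T$. Since $\chi>0$ and $\chi*\varrho\le C$,
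\begin{equation}\label{mass}
\mu([u,u+1])\le C+C\|\chi*\xi\|_{L^2([u,u+1])},\qquad u\in\bR .
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{chi}, the last term in \eqref{expand} is at most $C\Theta_T+\frac12Q_h(\xi)$ in absolute value. Together with Proposition \ref{prop:red}, this shows that every $Z\in\mathscr A$ satisfies
\begin{equation}\label{lower}
J(Z)\ge V^{\rm AC}+Q_f(\mu)+\frac12Q_h(\xi)+\frac{\gamma_2}2\bE[Q_g(\zeta)]-C(\Theta_T+\bar\sigma^2T).
\end{equation}

Now let $\mu=dZ^\tau=\sum_{n\in\bZ}m_n\delta_{n\tau}$. Then $Q_f(\mu)=0$ and $|\xi((t,T])|\le C$. Let $\varrho'$ have the density $m_n/\tau$ on $[n\tau,(n+1)\tau)$. The function $v1_{[0,T]}$ has total variation at most $C$. Hence the measure $\varrho-\varrho'$ has total variation at most $C$, and $\sum_n|m_{n+1}-m_n|\le C$. For $\theta=\tau\omega$ with $0<|\theta|<2\pi$, summation by parts gives
\[
|\hat\xi(\omega)|\le C+\Big|1-\frac{1-e^{-i\theta}}{i\theta}\Big|\,\Big|\sum_nm_ne^{-in\theta}\Big|\le C+\frac{C|\theta|}{|\sin(\theta/2)|}\le\frac C{2\pi-|\theta|}.
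\]
Since $\hat h(\omega)\le C(2\pi-|\theta|)^3$ there, we get $Q_h(\xi)=\frac1{4\pi}\int\hat h|\hat\xi|^2\le C$. By \eqref{expand}, $V\le J(Z^\tau)\le V^{\rm AC}+C\Theta_T$. With \eqref{lower} this proves the claim.
\end{proof}

\subsection{Nearly optimal strategies}

\begin{proof}[Proof of Theorem \ref{thm:long} ii)]
With $x=T$ we have $\bar\sigma\to0$ and $V=O(T)$. By i) and \eqref{lower},
\[
Q_f(\mu)+Q_h(\xi)+\bE[Q_g(\zeta)]=o(T).
\]
Choose a sequence $(\psi_j)$ in $C^1_c(\bR)$ that determines vague convergence, and weights $w_j>0$ with $\sum_jw_j\sup_\omega(1+\omega^2)|\hat\psi_j(\omega)|^2<\infty$. Define the local defect
\[
\Delta(u):=\iint\frac{f(t-s)\,\mu(ds)\mu(dt)}{1+(t-u)^2}+\int\frac{|\chi*\xi(t)|^2\,dt}{1+(t-u)^2}+\sum_jw_j\,\bE\Big|\int\psi_j(t-u)\,\zeta(dt)\Big|^2 .
\]
By \eqref{chi}, \eqref{coer} and Plancherel's theorem, $\int_0^T\Delta(u)\,du=o(T)$. Hence, outside a set of times of measure $o(T)$, we have $\Delta(u)\to0$ and $\min(u,T-u)\to\infty$ uniformly. It suffices to show that every sequence of such times $u$ has a subsequence along which $dZ(u+\cdot)/v(u)$ converges in probability to an element of $\mathfrak C$.

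By \eqref{mass}, $\mu(u+[j,j+1])\le C(1+|j|)$ for all $j\in\bZ$. Along a subsequence, $v(u)\to v_*>0$ and $\mu(u+\cdot)\to\mu_*$ vaguely. Then $\chi*\xi(u+\cdot)\to\chi*\mu_*-v_*$ pointwise. Lower semicontinuity and Fatou's lemma give $Q_f(\mu_*)=0$ and $\chi*\mu_*=v_*$. By Lemma \ref{lem:rigid}, $\mu_*\in v_*\mathfrak C$. The last term of $\Delta(u)$ shows that $dZ(u+\cdot)\to\mu_*$ in probability.
\end{proof}

\subsection{Absence of defects away from the boundary}

When $\Theta_T$ is bounded, \eqref{lower} bounds the total defect of an optimal strategy, but does not say where the defects are. We show that a defect far from $0$ and $T$ can be removed at a vanishing cost by stretching the lattice slightly.

\begin{proof}[Proof of Theorem \ref{thm:long} iii)]
Consider any sequence of problems, optimal measures $\mu^n$, and times $u_n$ with $\min(u_n,T_n-u_n)\to\infty$. We claim that, along a subsequence,
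\begin{itemize}
\item[(a)] $v(u_n)\to v_*>0$ and $\mu^n(u_n+\cdot)\to\mu_*\in v_*\mathfrak C$ vaguely;
\item[(b)] every finite limit point of points $t_n-u_n$ with $t_n\in\supp\mu^n$ belongs to $\supp\mu_*$.
\end{itemize}
This implies the assertion. Indeed, $\lambda_n\to0$, so by Theorem \ref{thm:phase} the measures $\mu^n$ eventually consist of atoms that are separated by a fixed distance. By (a) and (b), exactly one shifted atom converges to each atom of $\mu_*$, its mass converges to $v_*\tau$, and any bounded window eventually contains no other atoms. A sequence of counterexamples with $R\to\infty$ therefore cannot exist.

\textbf{Step 1: compactness.} By i) and \eqref{lower}, $Q_f(\mu^n)+Q_h(\xi^n)\le C$. By \eqref{chi} and \eqref{mass}, the masses of unit intervals are uniformly bounded. We pass to a subsequence with limits $v_*>0$ and $\mu_*$. As in the preceding proof,
\begin{equation}\label{finite}
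Q_f(\mu_*)+\|\chi*\mu_*-v_*\|_{L^2(\bR)}^2<\infty .
\end{equation}
In particular, $\mu_*\ne0$. Moreover, $G*\mu^n(u_n+\cdot)\to G*\mu_*$ locally uniformly.

\textbf{Step 2: the limit is a local minimizer.} Let $U_n$ be the potential from \eqref{EL}, and let $V_n$ be the value. The function $U_n-2V_n/T_n-G*\mu^n$ has Lipschitz constant at most $2\lambda_nT_n\to0$. It is uniformly bounded on $\supp\mu^n$, which has points at a bounded distance from $u_n$. Along a subsequence it thus converges, locally uniformly around $u_n$, to a constant $-c$. By \eqref{EL},
\begin{equation}\label{level}
G*\mu_*=c\quad\text{at all limit points considered in (b), and in particular on }\supp\mu_* .
\end{equation}
By homogeneity, every nonnegative measure $\mu'$ on $[0,T_n]$ satisfies
\[
I(\mu')\ge V_n\frac{|\mu'|^2}{T_n^2}\ge V_n+\frac{2V_n}{T_n}\big(|\mu'|-T_n\big).
\]
Hence $\int(U_n-2V_n/T_n)\,d\vartheta+I(\vartheta)\ge0$ for every signed measure $\vartheta$ on $[0,T_n]$ with $\mu^n+\vartheta\ge0$.

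Let $A<B$ be points that are not atoms of $\mu_*$. Write $\mu_{\rm in}$ and $\mu_{\rm out}$ for the restrictions of $\mu_*$ to $(A,B)$ and to its complement, and put $\langle\mu,\mu'\rangle:=\iint G(t-s)\mu(ds)\mu'(dt)$. Choose $\vartheta$ so as to replace $\mu^n(u_n+\cdot)$ on $(A,B)$ by a fixed finite nonnegative measure $\mu'$. The risk term in $I(\vartheta)$ is $O(\lambda_nT_n)$. Letting $n\to\infty$ gives
\begin{equation}\label{local}
Q_G(\mu_{\rm in})+\langle\mu_{\rm in},\mu_{\rm out}\rangle-c|\mu_{\rm in}|\le Q_G(\mu')+\langle\mu',\mu_{\rm out}\rangle-c|\mu'| .
\end{equation}

\textbf{Step 3: comparison with a stretched lattice.} By \eqref{finite} and Lemma \ref{lem:rigid}, all vague limit points of $\mu_*(t+\cdot)$ as $t\to\pm\infty$ lie in $v_*\mathfrak C$. We can therefore let $A\to-\infty$ and $B\to\infty$ along sequences of non-atoms such that $\mu_*(A+\cdot)$ and $\mu_*(B+\cdot)$ both converge to
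\[
\mathfrak m:=v_*\tau\sum_{j\in\bZ}\delta_{(j+1/2)\tau}.
\]
Passing to this limit in \eqref{level} identifies $c=v_*\tau\sum_jG(j\tau)=2\eta v_*$. Put
\[
P:=B-A,\qquad m:=\lfloor P/\tau\rfloor,\qquad s:=P/m,\qquad\mu':=v_*s\sum_{j=0}^{m-1}\delta_{A+(j+1/2)s}.
\]

Let $\varpi$ be either $\mu_{\rm in}$ or $\mu'$, and let $\varpi^{\rm per}$ be its $P$-periodic extension. Seen from $A$ or from $B$, the measures $\varpi+\mu_{\rm out}$ and $\varpi^{\rm per}$ converge to $\mathfrak m$, which has no atom at zero. They have uniformly bounded mass on unit intervals, and $\int_0^\infty t\,\Gamma(t)\,dt<\infty$. It follows that $\langle\varpi,\mu_{\rm out}\rangle$ and $\langle\varpi,\varpi^{\rm per}-\varpi\rangle$ converge to $2\langle\mathfrak m|_{(-\infty,0)},\mathfrak m|_{(0,\infty)}\rangle$, for both choices of $\varpi$. Thus \eqref{local} becomes
\[
\mathcal E(\mu_{\rm in})\le\mathcal E(\mu')+o(1),\qquad\text{where}\quad\mathcal E(\varpi):=\tfrac12\langle\varpi,\varpi^{\rm per}\rangle-2\eta v_*|\varpi|+\eta v_*^2P .
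\]
By \eqref{trap} and \eqref{eta}, $\mathcal E(\mu')=v_*^2P\,(E(s)-E(\tau))$. This tends to zero, because $s-\tau=O(1/P)$ and $E'(\tau)=0$.

To bound $\mathcal E$ from below, split $G=f+h$. Let $\varpi_k$ be the Fourier coefficients of $\varpi^{\rm per}$. Using $f\geq0$, $\hat h(0)=2\eta$, $|\hat\chi|^2\le C\hat h$ and Parseval's identity, we get
\[
\mathcal E(\varpi)\ge Q_f(\varpi)+\eta P(\varpi_0-v_*)^2+\frac P2\sum_{k\ne0}\hat h(\omega_k)|\varpi_k|^2\ge Q_f(\varpi)+\frac1C\int_A^B|\chi*\varpi^{\rm per}-v_*|^2\,dt .
\]
Take $\varpi=\mu_{\rm in}$ and pass to the limit. By Fatou's lemma the left-hand side of \eqref{finite} is zero. Lemma \ref{lem:rigid} now yields (a).

\textbf{Step 4: no stray trades.} Since $\mu_*\in v_*\mathfrak C$, Poisson summation gives $h*\mu_*=2\eta v_*=c$. Hence $G*\mu_*-c=f*\mu_*$, which is strictly positive outside $\supp\mu_*$. So (b) follows from \eqref{level}.
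\end{proof}

\section{Numerical examples}\label{sec:num}

Let both kernels be exponential, as in \cite{FHX}, and let $\kappa=\beta-\alpha\ne\rho$. Then
\[
G(t)=(\gamma_2+\gamma)e^{-\rho t}-\gamma e^{-\kappa t},\qquad\gamma:=\frac{\gamma_1\alpha}{\kappa-\rho}.
\]
If $a<0$, Lemma \ref{lem:crit} shows that the optimal interval is the unique positive root of
\begin{equation}\label{root}
(\gamma_2+\gamma)\,w(\rho\tau)-\gamma\,w(\kappa\tau)+\frac{\lambda\tau}3=0,\qquad w(z):=2b'(z)=\frac{\sinh z-z}{\cosh z-1}.
\end{equation}
For $\gamma_1=\gamma_2=\rho=1$, $\alpha=4$, $\beta=6$ and $\lambda=0$ one finds $\tau\approx3.05$ and $\eta\approx2.26$. The coefficient for constant-rate selling is $\int_0^\infty G=3$.

The formulas simplify when excitation is much faster than resilience. Let $\gamma_1=\gamma_2$ and $\lambda=0$, fix the branching ratio $n=\alpha/\beta\in(0,1)$, and let $\beta\to\infty$. The function $w$ increases strictly from $0$ to $1$, and in the limit \eqref{root} and \eqref{eta} become
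\[
w(\rho\tau)=n,\qquad\frac{\eta}{\int_0^\infty G}=\Big(\frac{\rho\tau/2}{\sinh(\rho\tau/2)}\Big)^2 .
\]
In units of the resilience time, the interval then depends on the branching ratio alone. Table \ref{tab} shows that the saving can be large. The reason is that a block is completed before its child orders arrive, and their impact decays during the pause that follows.

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
branching ratio $n$ & 0.5 & 0.7 & 0.8 & 0.9\\\hline
optimal interval $\rho\tau$ & 1.63 & 2.55 & 3.19 & 4.19\\
cost relative to constant-rate selling & 0.80 & 0.60 & 0.46 & 0.27
\end{tabular}
\caption{Optimal block trading in the limit of fast excitation.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:con}

We analyzed sell-only liquidation with self-exciting order flow beyond the point at which the cost stops being convex. For completely monotone kernels, one of which is exponential, the best periodic schedule for a steady flow consists of equal blocks at an explicit interval. Under the conditions of Theorem \ref{thm:long}, the same pattern governs the finite-horizon mean-field problem, with block sizes that follow the Almgren--Chriss rate.

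Three questions remain open. First, for $\sigma\ne0$ we showed that nearly optimal strategies approach block trading as the horizon grows and the noise vanishes, but not that an optimal strategy has interior jumps at a fixed noise level. Second, for a finite horizon with fixed $\lambda>0$ or with non-integrable resilience, Theorem \ref{thm:phase} gives block trading without noise, but we have not determined the positions of the blocks. Third, Remark \ref{rem:two} suggests that bursts of smaller trades replace the blocks when both kernels have several time scales. We do not know the optimal pattern in that case.

\begin{appendix}
\section{Two computations}

\begin{proof}[Proof of Lemma \ref{lem:S}]
First let $c>1$, $c'>-1$ and $c'\notin\{1,c\}$. Consider
\[
F(w)=\frac{\sinh^2w}{w\,(\cosh w-c)(\cosh w-c')}
\]
on the strip $|\operatorname{Im}w|\le\pi$. Its poles are the two solutions of $\cosh w=c$ and the two solutions of $\cosh w=c'$. The residues are $S(c)/(c-c')$ and $S(c')/(c'-c)$, respectively, and add up to $2S[c,c']$. Since $F(w)=O(1/|w|)$ as $|\operatorname{Re}w|\to\infty$, the residue theorem gives
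\[
4\pi i\,S[c,c']=\int_\bR\big(F(w-i\pi)-F(w+i\pi)\big)\,dw=\int_\bR\frac{\sinh^2w}{(\cosh w+c)(\cosh w+c')}\,\frac{2\pi i}{w^2+\pi^2}\,dw .
\]
This is the claim. The remaining values of $c$ and $c'$ follow by dominated convergence, because $\int\nu(dy)/(y^2-1)=\frac12$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:M}]
Formulas of the type \eqref{D} and \eqref{Mexp} are known from \cite{GV,CV}. We derive them here in our normalization.

Let $B(w):=b(w)-w/2=w/(e^w-1)$ and $0<t<1$. Expanding $B$ into geometric series on both half-lines gives $\int_\bR B(w)e^{tw}dw=\sum_{k\in\bZ}(t-k)^{-2}=\pi^2/\sin^2\pi t$. Therefore
\[
\int_0^\infty B(z-u)e^{-tu}\,du=\frac{\pi^2e^{-zt}}{\sin^2\pi t}-\int_0^\infty B(z+u)e^{tu}\,du ,
\]
and hence
\[
\int_0^\infty\big(b(z+u)-b(z-u)\big)e^{-tu}\,du=\frac1{t^2}+\int_0^\infty B(z+u)\big(e^{tu}+e^{-tu}\big)\,du-\frac{\pi^2e^{-zt}}{\sin^2\pi t}.
\]
We insert
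\[
\int_0^\infty B(z+u)e^{\pm tu}\,du=\sum_{k\ge1}e^{-kz}\Big(\frac1{(k\mp t)^2}+\frac z{k\mp t}\Big)
\]
and multiply by $(\sin\pi t/\pi)^2$. This gives \eqref{D} for $0<t<1$. It extends to $t>0$ by analytic continuation, and to $t<0$ by symmetry. Identity \eqref{bS} follows from $\coth\frac{z\pm u}2=\frac{\sinh z\mp\sinh u}{\cosh z-\cosh u}$.

The $L^2$ Fourier transforms of $\sin^2(\pi t)/(\pi t)^2$ and $\sin^2(\pi t)/(\pi^2t)$ are $(1-|\theta|/2\pi)^+$ and $(2\pi i)^{-1}\sgn(\theta)1_{\{|\theta|<2\pi\}}$. Moreover,
\[
\sum_ke^{-z|k|-ik\theta}=\frac{\sinh z}{\cosh z-\cos\theta},\qquad\sum_k\sgn(k)\,e^{-z|k|-ik\theta}=\frac{-i\sin\theta}{\cosh z-\cos\theta}.
\]
Thus $\hat M_z$ vanishes for $|\theta|\ge2\pi$, and
\begin{equation}\label{Mexp}
\hat M_z(\theta)=\frac{(2\pi-|\theta|)\sinh z+z\sin|\theta|}{2\pi(\cosh z-\cos\theta)},\qquad|\theta|\le2\pi .
\end{equation}
This agrees with \eqref{Mhat}, since $S(\cos\theta)$ equals $\sin|\theta|/|\theta|$ for $|\theta|\le\pi$ and $-\sin|\theta|/(2\pi-|\theta|)$ for $\pi\le|\theta|<2\pi$.
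\end{proof}
\end{appendix}

\end{document}
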